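# Chiral transmission matrices and the scalability of Nonlocal Optimized Schwarz Methods for electromagnetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlocal Optimized Schwarz Method of Claeys, Collino and Parolin couples all subdomains at every step, yet its iteration counts grow with the size of the domain. We ask whether other transmission matrices can remove this growth. The answer depends on polarization. In vacuum and on sufficiently fine meshes, every symmetric positive definite choice has inf-sup constant $O(J^{-1/3})$ in weak scaling with $J$ subdomains. However, one helicity at a time can be treated in a scalable way, by adding a chiral term to the auxiliary problem that defines the transmission matrix. For lossless impedance-matched media, Lipschitz partitions and stable discretizations, two Richardson runs with opposite chiralities solve the problem for any source. Each converges at rate $\sqrt{5/6}$ in the norm of its auxiliary problem, up to a remainder that vanishes with the mesh size. This rate does not depend on the partition, the wavenumber or the medium. The price is a projection problem that may be worse conditioned.

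## Introduction

Optimized Schwarz Methods for waves go back to Després [11], and their geometric convergence with nonlocal impedances to Collino, Ghanemi and Joly [9]. Cross-points were incorporated by replacing the swap of traces by a global orthogonal symmetry [5, 8, 17]. Claeys, Collino and Parolin [7] developed this approach for Maxwell's equations. They obtain a skeleton equation $(\mathbf I+\mathbf\Pi\mathbf S)p=b$ that is coercive for every symmetric positive definite (SPD) block diagonal transmission matrix $\mathbf T$.

In the weak scaling experiment of [7, §6.3], iteration counts in three dimensions grow like $J^{1/3}$. The explanation offered there is that information must cross a larger domain. This is conclusive for a local exchange. But $\mathbf\Pi$ couples all subdomains in one step, and its reach depends on $\mathbf T$. We therefore ask whether $\mathbf T$ can be chosen so that the communication matrix itself carries the wave across the domain.

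The convergence bounds of [5, 8, 17] involve the inf-sup constant of the wave problem, so they deteriorate as the domain grows. Known remedies use further ingredients: a coarse space [6], absorption on strip partitions [4], or exact solution operators of the wave problem outside each subdomain. The last gives convergence in $J$ steps on strips [16], and in two steps on any partition if global communication is allowed [13]. Here we stay within the method of [7].

Let $\kappa$ be the wavenumber, $H$ the largest subdomain diameter and $L=|\Omega|/|\partial\Omega|$. We prove three results.

First, no single matrix is scalable (Proposition 1). In vacuum and on sufficiently fine meshes, the inf-sup constant is at most $192(1+\kappa H)^2/(\kappa L)$, for every $\mathbf T$ and every extended skeleton. If $\kappa H\le\pi/3$, the Richardson algorithm needs at least $\kappa L/16-3/2$ steps to approximate a linearly polarized plane wave within $1/12$.

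Second, the obstruction is a competition between the two circular polarizations (Propositions 2 and 3). In vacuum, for small $\kappa H$ and fine meshes, the areas under their convergence curves have a product of at least about $(\kappa L)^2$. An explicit family $\mathbf T_t$ divides one area by $t$ and multiplies the other by $t$. It attains this bound asymptotically, including the constant. The matrix $\mathbf T_t$ is the Schur complement of a real sparse SPD matrix, and $\mathbf T_1$ is the choice of [7, §4.2].

Third, and this is the main result, two runs suffice (Proposition 4). Assume a lossless impedance-matched medium, a Lipschitz partition and a stable discretization. Every source splits explicitly into two parts. For $t$ above a stability constant of the problem, the Richardson algorithm with $\mathbf T_t$ for one part and $\mathbf T_{1/t}$ for the other converges at rate $\sqrt{5/6}$. This holds in the auxiliary norms, up to a remainder that vanishes with the mesh size.

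The splitting into two helicities and their conservation in impedance-matched media are classical in optics [3, 12]. We know of no earlier use of them to design transmission matrices. The energy count of Section 2 resembles the adversary method of quantum query complexity [1]. The Rellich argument of Section 4.4 is of the type used in [15].

Section 1 recalls the method and Section 2 proves the lower bounds. Section 3 introduces the chiral matrices, and Section 4 proves their convergence. Section 5 gives the algorithm and discusses its cost.

## 1 The scattering problem and its skeleton formulation

### 1.1 Model problem

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedron with outward normal $\mathbf n$. It is partitioned into subdomains $\Omega_1,\dots,\Omega_J$, resolved by a tetrahedral mesh. We consider the problem of [7] with
$$\epsilon_r=\mu_r=\nu,\qquad\eta_r=1,$$
where $\nu\in L^\infty(\Omega)$ is real and $\inf\nu>0$. Vacuum is the case $\nu=1$.

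Write $v_\tau$ for the tangential part of $v$ on a boundary. For broken fields, that is, fields defined subdomain by subdomain, set
$$m_j(u,v)=\int_{\Omega_j}\nu^{-1}\operatorname{curl}u\cdot\operatorname{curl}\bar v-\kappa^2\nu\,u\cdot\bar v,$$
$$a(u,v)=\sum_jm_j(u,v)-i\kappa\int_{\partial\Omega}u_\tau\cdot\bar v_\tau,\qquad\ell(v)=\int_\Omega F\cdot\bar v+\int_{\partial\Omega}g\cdot\bar v_\tau ,$$
$$\|v\|_\kappa^2=\sum_j\int_{\Omega_j}\nu^{-1}|\operatorname{curl}v|^2+\kappa^2\nu|v|^2,\qquad\mathcal P(v)=\kappa\|v_\tau\|^2_{L^2(\partial\Omega)}.$$
Here $F$ and the tangential field $g$ are square integrable. We seek $u$ in
$$\mathcal W=\{v\in H(\operatorname{curl},\Omega):v_\tau\in L^2(\partial\Omega)\}$$
such that $a(u,v)=\ell(v)$ for all $v\in\mathcal W$. The Galerkin problem with lowest order Nédélec elements is assumed uniquely solvable, and $u_h$ denotes its solution.

### 1.2 Skeleton formulation

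We identify broken Nédélec fields with their coefficient vectors, and let $\mathbf A$ and $f$ represent $a$ and $\ell$. Let $\Sigma$ be the set of edges shared by at least two subdomains. An extended skeleton is any set of edges $\Gamma\supset\Sigma$.

The matrix $\mathbf B=\operatorname{diag}(\mathbf B_j)$ extracts the coefficients on $\Gamma$ in each subdomain. Its values are called multi-traces, and those of conforming fields are single traces. A transmission matrix is a real SPD matrix $\mathbf T=\operatorname{diag}(\mathbf T_j)$, with scalar product $(p,q)_{\mathbf T}=p^\top\mathbf T\bar q$. Let $\mathbf P$ be the $\mathbf T$-orthogonal projection onto single traces, and set
$$\mathbf\Pi=2\mathbf P-\mathbf I,\qquad\mathbf S=\mathbf I+2i\mathbf B(\mathbf A-i\mathbf B^\top\mathbf T\mathbf B)^{-1}\mathbf B^\top\mathbf T,\qquad b=-2i\mathbf\Pi\mathbf B(\mathbf A-i\mathbf B^\top\mathbf T\mathbf B)^{-1}f.$$
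The *field generated by* a multi-trace $p$ is
$$u=(\mathbf A-i\mathbf B^\top\mathbf T\mathbf B)^{-1}(\mathbf B^\top\mathbf Tp+f).$$
When $f$ is replaced by $0$, we call it the *free field* of $p$.

By [7, §3], these inverses exist, $\mathbf\Pi$ is a $\mathbf T$-isometry, $\mathbf S$ is a $\mathbf T$-contraction and $\mathbf I+\mathbf\Pi\mathbf S$ is invertible. The solution $p_h$ of $(\mathbf I+\mathbf\Pi\mathbf S)p_h=b$ generates $u_h$. The inf-sup constant
$$\gamma=\min_{\|p\|_{\mathbf T}=1}\|(\mathbf I+\mathbf\Pi\mathbf S)p\|_{\mathbf T}$$
is at most $2$, and it bounds the coercivity constant from above.

Let $p$ generate $u$, and put $q=p+i\mathbf Bu$. Direct calculation gives
$$(q,\mathbf Bv)_{\mathbf T}=a(u,v)-\ell(v)\quad\text{for all broken discrete }v,\tag1$$
$$(\mathbf I+\mathbf\Pi\mathbf S)p-b=p+\mathbf\Pi(q+i\mathbf Bu)=2\mathbf Pq-2i(\mathbf I-\mathbf P)\mathbf Bu,\tag2$$
$$\|q+i\mathbf Bu\|_{\mathbf T}^2=\|p\|_{\mathbf T}^2-4\mathcal P(u)-4\operatorname{Im}\ell(u).\tag3$$
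For $p=p_h$, (2) shows that $q$ and $\mathbf Bu_h$ are orthogonal. Hence
$$\|p_h\|_{\mathbf T}^2=\|q\|_{\mathbf T}^2+\|\mathbf Bu_h\|_{\mathbf T}^2.\tag4$$

### 1.3 The Richardson algorithm

We use the relaxation parameter $1/2$, so that $p^0=0$ and
$$p^{n+1}=p^n+\tfrac12\big(b-(\mathbf I+\mathbf\Pi\mathbf S)p^n\big).$$
Let $u_h^n$ be the field generated by $p^n$, and let $e_h^n=p_h-p^n$. The free field of $e_h^n$ is $u_h-u_h^n$. The parallelogram law and (3) give
$$\|e_h^n\|_{\mathbf T}^2-\|e_h^{n+1}\|_{\mathbf T}^2=\tfrac14\|(\mathbf I+\mathbf\Pi\mathbf S)e_h^n\|_{\mathbf T}^2+2\mathcal P(u_h-u_h^n).\tag5$$
In particular $e^n_h\to0$, and the right-hand sides of (5) sum to $\|p_h\|_{\mathbf T}^2$. Thus $\|p_h\|_{\mathbf T}^2$ is the area under a convergence curve that combines the residual and the boundary error.

## 2 Lower bounds for arbitrary transmission matrices

In this section $F=0$, and $\mathcal I>0$ is an upper bound for $\kappa^{-1}\|g\|^2_{L^2(\partial\Omega)}$. Then $|\ell(v)|^2\le\mathcal I\,\mathcal P(v)$ for all broken $v$. The partition, $\Gamma$ and $\mathbf T$ are arbitrary.

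### 2.1 Energy stored in the skeleton

A *$\Lambda$-bounded iteration of $n$ steps* is a vector $\chi(\mathbf\Pi\mathbf S)b$, where $\chi$ is a polynomial of degree less than $n$ and
$$|1-(1+z)\chi(z)|\le\Lambda\quad\text{for }|z|\le1.$$
Richardson iterations with any relaxation parameters in $(0,1]$ are $1$-bounded. The first lemma limits the energy that such an iteration can store.

**Lemma 1.** *A $\Lambda$-bounded iteration $p$ of $n$ steps satisfies $\|p\|_{\mathbf T}^2\le2n\Lambda^2\mathcal I$. Moreover $\gamma\|p_h\|_{\mathbf T}^2\le2\mathcal I$.*

**Proof:** Apply (3) with the source $-\zeta f$, where $\zeta\in\mathbb C$. Since $-4x^2+4|\zeta|\sqrt{\mathcal I}\,x\le|\zeta|^2\mathcal I$ for real $x$,
$$\|\mathbf\Pi\mathbf Sp+\zeta b\|_{\mathbf T}^2\le\|p\|_{\mathbf T}^2+|\zeta|^2\mathcal I\qquad\text{for all }p,\zeta.\tag6$$
Horner's scheme gives $\|\chi(\mathbf\Pi\mathbf S)b\|_{\mathbf T}^2\le\mathcal I\sum_k|\chi_k|^2$, where $\chi_k$ are the coefficients of $\chi$.

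We have $\Lambda\ge1$, by evaluation at $z=-1$. Bernstein's inequality and the bound $|1-e^{i\vartheta}|\ge2|\vartheta|/\pi$ then give
$$|\chi(-e^{i\vartheta})|\le\Lambda\min(n,\pi/|\vartheta|),\qquad|\vartheta|\le\pi.$$
By Parseval's identity, $\sum_k|\chi_k|^2\le2n\Lambda^2$.

Next, (6) says that a certain linear map is a contraction. So is its $\mathbf T$-adjoint, which means that
$$\|(\mathbf\Pi\mathbf S)^*y\|_{\mathbf T}^2+|(b,y)_{\mathbf T}|^2/\mathcal I\le\|y\|_{\mathbf T}^2\qquad\text{for all }y.$$
Choose $y$ with $(\mathbf I+\mathbf\Pi\mathbf S)^*y=p_h$. Then $(b,y)_{\mathbf T}=\|p_h\|_{\mathbf T}^2$ and $\|y\|_{\mathbf T}\le\|p_h\|_{\mathbf T}/\gamma$. Hence
$$\|p_h\|_{\mathbf T}^4/\mathcal I\le\|y\|_{\mathbf T}^2-\|p_h-y\|_{\mathbf T}^2\le2\|p_h\|_{\mathbf T}^2/\gamma.\qquad\Box$$

The next lemma shows how much energy a given field requires. The quantity $m_j(u,u)$ is the reactive power of $u$ in $\Omega_j$.

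**Lemma 2.** *If $p$ generates $u$, then for $v=u$ and for $v=\bar u$,*
$$\sum_j|m_j(u,v)|\le\|p\|_{\mathbf T}^2+3\mathcal I.$$

**Proof:** Put $x=\mathcal P(u)^{1/2}$. Use (1) with $v$ restricted to each subdomain in turn, and sum the moduli. Since $\mathbf T$ is real and block diagonal,
$$\sum_j|m_j(u,v)|\le\|q\|_{\mathbf T}\|\mathbf Bu\|_{\mathbf T}+x^2+x\sqrt{\mathcal I}.$$
By the parallelogram law and (3),
$$\|q\|_{\mathbf T}\|\mathbf Bu\|_{\mathbf T}\le\tfrac14\big(\|p\|_{\mathbf T}^2+\|q+i\mathbf Bu\|_{\mathbf T}^2\big)\le\tfrac12\|p\|_{\mathbf T}^2-x^2+x\sqrt{\mathcal I}.$$
The left side of (3) is nonnegative, so $x\le\sqrt{\mathcal I}+\|p\|_{\mathbf T}/2$. The sum is therefore at most $\frac12\|p\|_{\mathbf T}^2+2\mathcal I+\|p\|_{\mathbf T}\sqrt{\mathcal I}$, which gives the claim. $\Box$

### 2.2 Plane waves in vacuum

Let $\nu=1$. A *unit wave* is a smooth solution of $\operatorname{curl}\operatorname{curl}E=\kappa^2E$ with $|E|\le1$ and $|\operatorname{curl}E|\le\kappa$. It solves the model problem with $g=\operatorname{curl}E\times\mathbf n-i\kappa E_\tau$. For unit waves we take
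$$\mathcal I=4\kappa|\partial\Omega|,\qquad\text{so that}\qquad\|E\|_\kappa^2\le2\kappa^2|\Omega|=\kappa L\,\mathcal I/2.$$
The basic examples are the circularly and linearly polarized plane waves
$$E^\pm=\tfrac1{\sqrt2}(1,\pm i,0)\,e^{i\kappa x_3},\qquad E^0=\tfrac1{\sqrt2}(E^++E^-).$$
They satisfy $\operatorname{curl}E^\pm=\pm\kappa E^\pm$. Define the relative error of a field $u$ and the reactive fraction of $E$ by
$$\delta(u)=\frac{\|u-E\|_\kappa}{(2\kappa^2|\Omega|)^{1/2}},\qquad\sigma(E)=\max_{v\in\{E,\bar E\}}\frac{\sum_j|m_j(E,v)|}{2\kappa^2|\Omega|}\le1.$$

**Proposition 1.** *Let $E$ be a unit wave with $\sigma=\sigma(E)>0$. The following hold for every $\Gamma$ and $\mathbf T$.*

1. *If a $\Lambda$-bounded iteration of $n$ steps generates a field $u$ with $\delta(u)\le\sigma/6$, then $n\Lambda^2\ge(\sigma\kappa L-12)/8$.*
2. *If $\delta(u_h)\le\sigma/6$, then $\gamma\le32/(\sigma\kappa L)$.*

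*If $\kappa H\le\pi/2$, then $\sigma(E^0)\ge\cos(\kappa H)$. For every partition there is a unit wave with $\sigma\ge\frac16(1+\kappa H)^{-2}$.*

**Proof:** Let $p$ generate $u$, with $\delta=\delta(u)\le\sigma/6$. Replacing $E$ by $u$ changes the sums defining $\sigma$ by at most $(2\delta+\delta^2)\,2\kappa^2|\Omega|\le\sigma\kappa^2|\Omega|$. Lemma 2 then gives
$$\|p\|_{\mathbf T}^2\ge(\sigma\kappa L/4-3)\,\mathcal I.$$
Both assertions follow from Lemma 1, using $\gamma\le2$ for the second.

For $0\le sH\le\pi/2$ and any coordinate $x_k$, the phase $2sx_k$ stays within $sH$ of a constant on $\Omega_j$. Hence
$$\Big|\int_{\Omega_j}e^{2isx_k}\Big|\ge\cos(sH)\,|\Omega_j|.\tag7$$
Since $m_j(E^0,\overline{E^0})=-2\kappa^2\int_{\Omega_j}e^{2i\kappa x_3}$, the bound on $\sigma(E^0)$ follows.

For a general partition, put $s=\kappa/(1+\kappa H)$ and
$$E=(1,0,0)\cos(sx_2+\varphi)\,e^{i\sqrt{\kappa^2-s^2}\,x_3}.$$
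This is a unit wave, and $m_j(E,E)=-s^2\int_{\Omega_j}\cos(2sx_2+2\varphi)$. By (7), the mean of $\sum_j|m_j(E,E)|$ over $\varphi$ is at least $\frac2\pi\cos(1)\,s^2|\Omega|\ge s^2|\Omega|/3$. Some $\varphi$ does at least as well as the mean. $\Box$

In weak scaling, $\kappa$ and $H$ are fixed and $L$ is of order $J^{1/3}$. So $\gamma=O(J^{-1/3})$ for every $\mathbf T$, once the mesh resolves the wave just constructed. The first assertion does not cover GMRES, whose residual polynomials need not be uniformly bounded on the unit disk.

Circular polarization escapes this argument, since $\sigma(E^\pm)=0$. The obstruction reappears when the two polarizations are considered together. Let $p_h^\pm$ and $u_h^\pm$ be the discrete solutions for $E^\pm$, and define the normalized areas
$$N^\pm=\|p_h^\pm\|_{\mathbf T}^2/\mathcal I.$$

**Proposition 2.** *Suppose that $\kappa H\le\pi/2$ and that $u_h^\pm$ approximate $E^\pm$ with relative errors at most $\delta\le1$. For every $\Gamma$ and $\mathbf T$,*
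$$\sqrt{N^+N^-}\ge\kappa L\,(\cos(\kappa H)-3\delta)-4.$$

**Proof:** We have $\mathcal P(u_h^\pm)=-\operatorname{Im}\ell(u_h^\pm)$, each with its own source, so $\mathcal P(u_h^\pm)\le\mathcal I$. Put
$$M=\sum_j|m_j(u_h^+,\overline{u_h^-})|,$$
which is symmetric in the two signs. As in Lemma 2, (1) gives $M\le\|q^\pm\|_{\mathbf T}\|\mathbf Bu_h^\mp\|_{\mathbf T}+2\mathcal I$. Add the two inequalities and use the Cauchy–Schwarz inequality and (4):
$$2M\le\|p_h^+\|_{\mathbf T}\|p_h^-\|_{\mathbf T}+4\mathcal I.$$
On the other hand, $m_j(E^+,\overline{E^-})=-2\kappa^2\int_{\Omega_j}e^{2i\kappa x_3}$. Hence $2M\ge\kappa L\,\mathcal I(\cos(\kappa H)-3\delta)$ by (7). $\Box$

## 3 Chiral transmission matrices

### 3.1 Definition

We return to a general $\nu$ and set, in each subdomain,
$$D_\pm v=\tfrac1{\sqrt2}\big(\nu^{-1/2}\operatorname{curl}v\pm\kappa\nu^{1/2}v\big).$$
With $L^2(\Omega)$ scalar products,
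$$\sum_jm_j(u,v)=(D_-u,D_+v)+(D_+u,D_-v),\qquad\|v\|_\kappa^2=\|D_-v\|^2+\|D_+v\|^2.$$
The first expression is unchanged when $D_-$ is multiplied and $D_+$ divided by the same positive number. The second is not. This leads to a family of auxiliary scalar products, indexed by $t>0$:
$$c_t(u,v)=t\,(D_-u,D_-v)+t^{-1}(D_+u,D_+v)+\kappa\int_{\partial\Omega}u_\tau\cdot\bar v_\tau.\tag8$$
Its volume part is
$$\frac{t+t^{-1}}2\int\big(\nu^{-1}\operatorname{curl}u\cdot\operatorname{curl}\bar v+\kappa^2\nu\,u\cdot\bar v\big)-\frac{t-t^{-1}}2\,\kappa\int\big(\operatorname{curl}u\cdot\bar v+u\cdot\operatorname{curl}\bar v\big).$$
The matrix $\mathbf C_t$ of $c_t$ is real, SPD and block diagonal, with the sparsity pattern of $\mathbf A$. The *chiral transmission matrix* is its Schur complement
$$\mathbf T_t=(\mathbf B\mathbf C_t^{-1}\mathbf B^\top)^{-1},\qquad\|p\|_{\mathbf T_t}=\min\{\|v\|_{c_t}:\mathbf Bv=p\}.$$
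For $t=1$ this is the construction of [7, §4.2] with auxiliary domain $\Omega'=\Omega$.

### 3.2 Representation in a fixed Hilbert space

Let $\mathbb L=L^2(\Omega)^3\times L^2(\Omega)^3\times L^2_\tau(\partial\Omega)$, the last factor consisting of tangential fields. For a broken field $v$ and for $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb L$, set
$$\hat v=(t^{1/2}D_-v,\;t^{-1/2}D_+v,\;\kappa^{1/2}v_\tau),\qquad\mathcal A\xi=(\xi_2,\xi_1,-i\xi_3).$$
Then $\|\hat v\|=\|v\|_{c_t}$ and $a(u,v)=(\mathcal A\hat u,\hat v)$, and $\mathcal A$ is unitary.

Let $\mathcal V_{0,h}\subset\mathcal X_h\subset\mathcal V_h$ be the images in $\mathbb L$ of $\ker\mathbf B$, of the conforming discrete fields and of the broken discrete fields. Put $\mathcal H_h=\mathcal V_h\cap\mathcal V_{0,h}^\perp$. We write $P_{\mathcal Y}$ for the orthogonal projection onto a closed subspace $\mathcal Y$.

Take $\mathbf T=\mathbf T_t$, and identify each multi-trace with the image of its $c_t$-minimal extension. This is an isometry onto $\mathcal H_h$. It turns $\mathbf Bv$ into $P_{\mathcal H_h}\hat v$, and $\mathbf P$ into the restriction of $P_{\mathcal X_h}$.

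Suppose that $\ell(v)=(\phi,\hat v)$ for all broken $v$, and that $p$ generates $u$. Then (1) gives
$$q=P_{\mathcal V_h}(\mathcal A\hat u-\phi)\in\mathcal H_h,\qquad p=P_{\mathcal H_h}\big((\mathcal A-i)\hat u-\phi\big).\tag9$$
If $u$ is the free field of $p$, then (2) becomes
$$(\mathbf I+\mathbf\Pi\mathbf S)p=G_h\hat u,\qquad G_h:=2P_{\mathcal X_h}\mathcal A-2i(I-P_{\mathcal X_h}).\tag{10}$$

### 3.3 The trade-off is sharp

**Proposition 3.** *Let $\nu=1$ and $\mathbf T=\mathbf T_t$. Suppose that $u_h^\pm$ approximate $E^\pm$ with relative errors at most $\delta$. For every partition and every $\Gamma$,*
$$N^+\le\kappa L\big(t\delta^2+t^{-1}(1+\delta)^2\big)+1,\qquad N^-\le\kappa L\big(t^{-1}\delta^2+t(1+\delta)^2\big)+1.$$

**Proof:** For either wave take $\phi=(0,0,\kappa^{-1/2}g)$, and write $\xi=\hat u_h$. By (4) and (9),
$$\|p_h\|_{\mathbf T}^2\le\|\mathcal A\xi-\phi\|^2+\|\xi\|^2=2\|\xi_1\|^2+2\|\xi_2\|^2+\|i\xi_3+\phi_3\|^2+\|\xi_3\|^2.$$
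Since $\operatorname{Im}(\phi_3,\xi_3)=\operatorname{Im}a(u_h,u_h)=-\|\xi_3\|^2$, the last two terms add up to $\|\phi_3\|^2\le\mathcal I$. Thus
$$\|p_h\|_{\mathbf T}^2\le2t\|D_-u_h\|^2+2t^{-1}\|D_+u_h\|^2+\mathcal I.$$
It remains to use $D_\mp E^\pm=0$ and $\|D_\pm E^\pm\|^2=\kappa L\,\mathcal I/2$. $\Box$

For $t\ge1$, Propositions 2 and 3 give $N^\pm\sim t^{\mp1}\kappa L$ when $\kappa H$, $t\delta$ and $t/(\kappa L)$ tend to zero. In this regime no transmission matrix has an asymptotically smaller product $N^+N^-$ than $\mathbf T_t$.

At the other end, let $t=\kappa L\ge1$ and $\delta\le1/t$. Then $N^+\le6$, and (5) gives
$$\sum_{n\ge0}\mathcal P(u_h-u_h^n)\le3\,\mathcal I$$
for the wave $E^+$. This bound holds on a fixed mesh and for any partition, however many subdomains the wave has to cross.

## 4 Convergence for one helicity

### 4.1 Splitting of the source

We now take $\Gamma=\Sigma$ and consider a family of meshes with size $h\to0$, resolving a fixed partition. The interface of $\Omega_j$ is the union of its boundary faces not contained in $\partial\Omega$. We assume the following.

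**(A1)** Each $\Omega_j$ is a Lipschitz polyhedron, and its interface has a Lipschitz boundary in $\partial\Omega_j$, possibly empty.

**(A2)** The problem is well posed in $\mathcal W$. The meshes are shape regular, and the inf-sup constants of the Galerkin problems are bounded below as $h\to0$.

Assumption (A2) is the usual stability of the discretization, see for instance [14]. The value of the lower bound does not enter the rate below.

Let $\Theta$ be the least constant such that, for both signs,
$$\|D_\pm v\|^2\le\Theta^2\|D_\mp v\|^2+\Theta\,\mathcal P(v)\qquad\text{for all }v\in\mathcal W.\tag{11}$$
It depends on $\Omega$, $\kappa$ and $\nu$, but not on the partition. We show below that it is finite.

Put $g^\pm=\frac12(g\mp i\,\mathbf n\times g)$, so that $\mathbf n\times g^\pm=\pm ig^\pm$. Define
$$\ell^\pm(v)=\pm\frac1{\sqrt2\,\kappa}\,(\nu^{-1/2}F,D_\pm v)+\int_{\partial\Omega}g^\pm\cdot\bar v_\tau.\tag{12}$$
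Then $\ell=\ell^++\ell^-$ on broken fields. Hence $u=u^++u^-$, where $u^\pm\in\mathcal W$ is the solution for the source $\ell^\pm$. Let $u_h^{\pm,n}$ be the Richardson iterates for $\ell^\pm$, computed with $\mathbf T_t$ for the sign $+$ and with $\mathbf T_{1/t}$ for the sign $-$.

**Proposition 4.** *Assume (A1) and (A2). Fix $t\ge1$ and put $K=1+(1+\Theta/t)^2$. There are numbers $\varepsilon_h\to0$ such that, for all $n\ge0$,*
$$\|u^\pm-u_h^{\pm,n}\|_{c_{t^{\pm1}}}\le\sqrt K\,\Big(\frac K{K+1}\Big)^{n/2}\|u^\pm\|_{c_{t^{\pm1}}}+\varepsilon_h.$$
*In particular, for $t\ge\Theta$ the first term is at most $\sqrt5\,(5/6)^{n/2}\|u^\pm\|_{c_{t^{\pm1}}}$.*

The remainder $\varepsilon_h$ depends on the data, the partition and $t$. We give the proof for the sign $+$. For the other sign, exchange $D_+$ with $D_-$, and replace $\mathbf n\times$ by $-\mathbf n\times$.

### 4.2 Electromagnetic duality

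Define a unitary operator on $\mathbb L$ by
$$\mathcal K\xi=(\xi_2,-\xi_1,\mathbf n\times\xi_3),\qquad\mathcal K^2=-I.$$
We also need three subspaces of $\mathbb L$.

- $\mathcal X$ is the image of $\mathcal W$.
- $\mathcal V$ is the closure of the image of the broken fields that are smooth on each $\overline{\Omega_j}$.
- $\mathcal V_0$ is the image of the broken fields $w$ such that $w|_{\Omega_j}\in H(\operatorname{curl},\Omega_j)$ has a tangential trace in $L^2(\partial\Omega_j)$ vanishing on the interface.

Put $\mathcal H=\mathcal V\cap\mathcal V_0^\perp$.

We use the following density theorem [18, Theorem 1.2]. Let $O$ be a bounded Lipschitz domain, and let $\Gamma_0\subset\partial O$ be open with Lipschitz boundary. Then smooth fields vanishing near $\Gamma_0$ are dense, for the natural norm, in the space of $w\in H(\operatorname{curl},O)$ with $w_\tau\in L^2(\partial O)$ and $w_\tau=0$ on $\Gamma_0$. The case $\Gamma_0=\emptyset$ is due to [2].

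**Lemma 3.** *We have $\mathcal X^\perp=\mathcal K\mathcal X$ and $\mathcal K\mathcal H=\mathcal H$. As $h\to0$, $P_{\mathcal X_h}\to P_{\mathcal X}$ and $P_{\mathcal H_h}\to P_{\mathcal H}$ strongly.*

**Proof:** Any $\xi\in\mathbb L$ can be written in the form of $\hat w$, with $\operatorname{curl}w$, $w$ and $w_\tau$ replaced by three independent $L^2$ fields $y$, $w$ and $z$. Expanding gives
$$(\mathcal K\xi,\hat v)=\kappa\sum_j\int_{\Omega_j}(w\cdot\operatorname{curl}\bar v-y\cdot\bar v)+\kappa\int_{\partial\Omega}(\mathbf n\times z)\cdot\bar v.$$
By Green's formula, this vanishes for all $v\in C^\infty(\overline\Omega)^3$ exactly when $y=\operatorname{curl}w$ and $z=w_\tau$, that is, when $\xi\in\mathcal X$. Density gives $\mathcal X^\perp=\mathcal K\mathcal X$.

Likewise, it vanishes for all smooth broken $v$ exactly when $\xi\in\mathcal V_0$. So $\mathcal V_0$ is closed, $\mathcal V^\perp=\mathcal K\mathcal V_0$, and $\mathcal H=(\mathcal V_0+\mathcal K\mathcal V_0)^\perp$ is invariant under $\mathcal K$. Also $\mathcal V_0\subset\mathcal X\subset\mathcal V$.

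Since $\Gamma=\Sigma$, the space $\ker\mathbf B$ consists of the discrete fields whose tangential traces vanish on the interfaces. Thus $\mathcal V_{0,h}\subset\mathcal V_0$, and clearly $\mathcal X_h\subset\mathcal X$. Green's formula and the density theorem give $\mathcal V_h\perp\mathcal K\mathcal V_0$, so $\mathcal V_h\subset\mathcal V$.

In each of $\mathcal V_0$, $\mathcal X$ and $\mathcal V$, the corresponding smooth fields are dense. Their Nédélec interpolants lie in the corresponding discrete space and converge to them. The three projections therefore converge strongly, and so does $P_{\mathcal H_h}=P_{\mathcal V_h}-P_{\mathcal V_{0,h}}$. $\Box$

It follows that $P_{\mathcal X}\mathcal K=\mathcal K(I-P_{\mathcal X})$ and that $P_{\mathcal H}$ commutes with $\mathcal K$. Next,
$$(\mathcal A-\mathcal K)\xi=(0,\;2\xi_1,\;-i\xi_3-\mathbf n\times\xi_3).\tag{13}$$
For $v,w\in\mathcal W$ we have $a(v,w)=((\mathcal A-\mathcal K)\hat v,\hat w)$. Well-posedness therefore bounds $\hat v$ in terms of $D_-v$ and $v_\tau$. The same holds with $D_+$, so $\Theta$ is finite.

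The range of $\mathcal A-\mathcal K$ is
$$\mathbb F=\{\phi\in\mathbb L:\ \phi_1=0,\ \mathbf n\times\phi_3=i\phi_3\}.$$
By (12), $\ell^+(v)=(\phi,\hat v)$ for some $\phi\in\mathbb F$. For such sources the problem reduces to a first order equation.

**Lemma 4.** *Let $\phi\in\mathbb F$, and let $u\in\mathcal W$ satisfy $a(u,v)=(\phi,\hat v)$ for all $v\in\mathcal W$. Then $(\mathcal A-\mathcal K)\hat u=\phi$.*

**Proof:** We have $\mathcal A\hat u-\phi\in\mathcal X^\perp$, so $\mathcal A\hat u-\phi=\mathcal K\hat w$ for some $w\in\mathcal W$. Put $\xi=\hat w-\hat u$. Then $\mathcal K\xi=(\mathcal A-\mathcal K)\hat u-\phi$ belongs to $\mathbb F$. This means that $\xi_2=0$ and $\mathbf n\times\xi_3=i\xi_3$. Hence $\mathcal A\xi=-\mathcal K\xi\in\mathcal X^\perp$. So $w-u$ solves the homogeneous problem, and $\xi=0$. $\Box$

### 4.3 Proof of Proposition 4

We first show that, as $h\to0$, the errors converge to elements of
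$$\mathcal H^+=\{\beta\in\mathcal H:\mathcal K\beta=-i\beta\}.$$
We then estimate the contraction on this space.

*Step 1: the inverse on $\mathcal H^+$.* Put $G=2P_{\mathcal X}\mathcal A-2i(I-P_{\mathcal X})$. Solving $G_h\xi=\beta$ prescribes $(I-P_{\mathcal X_h})\xi$ and leaves a Galerkin problem for $P_{\mathcal X_h}\xi$. By (A2), the inverses $G_h^{-1}$ are uniformly bounded on $\mathbb L$. Since $G_h\to G$ strongly,
$$\beta_h\to G\xi\quad\Longrightarrow\quad G_h^{-1}\beta_h\to\xi.\tag{14}$$

Let $\beta\in\mathcal H^+$ and $\omega=\frac i2(I-P_{\mathcal X})\beta$. Lemma 4, applied to $\phi=-(\mathcal A-\mathcal K)\omega$, provides $\xi\in\omega+\mathcal X$ with $\mathcal A\xi=\mathcal K\xi$. Then
$$P_{\mathcal X}\mathcal A\xi=P_{\mathcal X}\mathcal K\xi=\mathcal K\omega=\tfrac i2P_{\mathcal X}\mathcal K\beta=\tfrac12P_{\mathcal X}\beta.$$
Therefore $G\xi=\beta$ and $\|\beta\|^2=8\|\omega\|^2$. By (14), $\xi$ is determined by $\beta$. Define
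$$Z\beta=P_{\mathcal H}(\mathcal K-i)\xi.$$
This belongs to $\mathcal H^+$, because $(\mathcal K+i)(\mathcal K-i)=0$.

By (9) and (10), the inverse of $\mathbf I+\mathbf\Pi\mathbf S$ on $\mathcal H_h$ is $Z_h=P_{\mathcal H_h}(\mathcal A-i)G_h^{-1}$. Hence $Z_hP_{\mathcal H_h}\beta\to Z\beta$, and $Z$ is linear and bounded. Since $\mathbf\Pi\mathbf S$ is a contraction, $\operatorname{Re}(Z_h\beta_h,\beta_h)\ge\frac12\|\beta_h\|^2$ on $\mathcal H_h$. This passes to the limit, so $Z$ is an isomorphism of $\mathcal H^+$ by the Lax–Milgram lemma.

*Step 2: limits of the iterates.* In this step and the next two, $u_h$ and $u_h^n$ refer to the source $\ell^+$. By (A2), $\hat u_h\to\hat u^+$. By (9) and Lemma 4,
$$e_h^0=p_h\to e^0:=P_{\mathcal H}(\mathcal K-i)\hat u^+\in\mathcal H^+.$$
As $\mathcal K\hat u^+\perp\hat u^+$, we have $\|e^0\|^2\le2\|\hat u^+\|^2$.

Suppose that $e_h^n\to e^n\in\mathcal H^+$. Put $\beta=Z^{-1}e^n$, and let $\omega$ and $\xi$ be as in Step 1. Then $e_h^n-Z_hP_{\mathcal H_h}\beta\to0$. Since $\|\mathbf I+\mathbf\Pi\mathbf S\|_{\mathbf T}\le2$, it follows that $(\mathbf I+\mathbf\Pi\mathbf S)e_h^n\to\beta$. Hence
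$$e_h^{n+1}\to e^{n+1}:=e^n-\beta/2\in\mathcal H^+.$$
By (10) and (14), the volume error $\hat u_h-\hat u_h^n$ converges to $\xi$. Passing to the limit in (5) gives
$$\|e^n\|^2-\|e^{n+1}\|^2=2\Delta,\qquad\Delta:=\|\omega\|^2+\|\xi_3\|^2.\tag{15}$$

*Step 3: contraction.* By (13), $\xi_1=0$ and $\mathbf n\times\xi_3=-i\xi_3$. Put $\theta=\Theta/t$. Inequality (11), applied to $\xi-\omega\in\mathcal X$, reads
$$\|\xi_2-\omega_2\|^2\le\theta^2\|\omega_1\|^2+\theta\|\xi_3-\omega_3\|^2.$$
Therefore
$$\|\xi_2\|\le\theta\|\omega_1\|+\|\omega_2\|+\sqrt\theta\,\|\omega_3\|+\sqrt\theta\,\|\xi_3\|.$$
By the Cauchy–Schwarz inequality, $\|\xi_2\|^2\le(1+\theta)^2\Delta$. In particular $\|\xi\|^2\le K\Delta$.

Since $(\mathcal K-i)\xi=(\xi_2,-i\xi_2,-2i\xi_3)$, we also have
$$\|e^n\|^2\le2\|\xi_2\|^2+4\|\xi_3\|^2\le2(K+1)\Delta.$$
With (15), this gives $\|e^{n+1}\|^2\le\frac K{K+1}\|e^n\|^2$. Using $2\Delta\le\|e^n\|^2$, we conclude that for each fixed $n$,
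$$\lim_{h\to0}\|u^+-u_h^n\|_{c_t}^2=\|\xi\|^2\le\frac K2\|e^n\|^2\le K\Big(\frac K{K+1}\Big)^n\|u^+\|_{c_t}^2.$$

*Step 4: uniformity in $n$.* By (10) and (5), for $n\ge n_0$ we have
$$\|u_h-u_h^n\|_{c_t}\le2\|G_h^{-1}\|\,\|e_h^{n_0}\|.$$
The upper limit of the right side as $h\to0$ is arbitrarily small when $n_0$ is large. Step 3 covers the finitely many $n<n_0$. Hence the remainder can be chosen independently of $n$. $\Box$

### 4.4 The constant $\Theta$ in vacuum

**Lemma 5.** *Let $\nu=1$. Suppose that $|x|\le R$ in $\Omega$ and $x\cdot\mathbf n\ge R_0>0$ on $\partial\Omega$. Then $\Theta\le2+8\kappa R^2/R_0$.*

**Proof:** The operators are real, so we may assume $v$ real. Write
$$r=\operatorname{curl}v-\kappa v=r_0+\nabla\psi,\qquad\psi\in H^1_0(\Omega),\quad\operatorname{div}r_0=0.$$
The field $w=v+\nabla\psi/\kappa$ satisfies $\operatorname{curl}w=\kappa w+r_0$, $\operatorname{div}w=0$ and $w_\tau=v_\tau$.

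For any smooth real field $w$, integration by parts gives
$$\int_\Omega|w|^2=2\int_\Omega\big(x\cdot(\operatorname{curl}w\times w)+(x\cdot w)\operatorname{div}w\big)+\int_{\partial\Omega}\big((x\cdot\mathbf n)|w|^2-2(x\cdot w)(w\cdot\mathbf n)\big).$$
Completing the square in $w\cdot\mathbf n$ bounds the boundary integrand by $R^2|w_\tau|^2/R_0$. The resulting inequality extends to our $w$. Indeed, smooth fields are dense in the space of fields of $H(\operatorname{curl})\cap H(\operatorname{div})$ with tangential trace in $L^2$ [10].

Since $\operatorname{curl}w\times w=r_0\times w$ and $\|r_0\|\le\|r\|$, we obtain
$$\|w\|^2\le4R^2\|r\|^2+2(R^2/R_0)\|v_\tau\|^2_{L^2(\partial\Omega)}.$$
Now $\sqrt2D_-v=r$ and $\sqrt2D_+v=r_0-\nabla\psi+2\kappa w$, with $\|r_0-\nabla\psi\|=\|r\|$. Hence
$$\|D_+v\|^2\le(2+32\kappa^2R^2)\|D_-v\|^2+8(\kappa R^2/R_0)\,\mathcal P(v).$$
Replacing $\kappa$ by $-\kappa$ in the definitions of $r$ and $w$ gives the other sign. Since $R_0\le R$, the claim follows. $\Box$

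We can now compare one run with two, for the same wave and the same measure of error.

**Proposition 5.** *Let $\Omega$ be a cube, $\nu=1$ and $\kappa L\ge1$, and assume (A1) and (A2). For the linearly polarized wave $E^0$ and $t=2+72\kappa L$,*
$$\delta(u_h^{+,n}+u_h^{-,n})\le20\,(5/6)^{n/2}+\varepsilon_h\qquad\text{for all }n\ge0,$$
*where $\varepsilon_h\to0$. If $\kappa H\le\pi/3$, a single Richardson run, with any $\Gamma$ and $\mathbf T$, needs at least $\kappa L/16-3/2$ steps to reach $\delta\le1/12$.*

**Proof:** The cube has side $6L$, so Lemma 5 gives $\Theta\le t$. The boundary datum of $E^\pm$ satisfies $\mathbf n\times g=\pm ig$, so $u^\pm=E^\pm/\sqrt2$. We have $\|v\|_\kappa^2\le t\|v\|^2_{c_{t^{\pm1}}}$ for all $v$, and
$$t\|E^\pm\|^2_{c_{t^{\pm1}}}\le2\kappa^2|\Omega|+t\kappa|\partial\Omega|\le38\cdot2\kappa^2|\Omega|.$$
Proposition 4 gives the first claim, since $\sqrt{2\cdot5\cdot38}<20$. The second is Proposition 1 with $\sigma\ge1/2$. $\Box$

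## 5 Algorithm and cost

The resulting procedure is as follows.

1. Choose $t\ge\max(1,\Theta)$ and split the source according to (12).
2. Run the Richardson algorithm of [7, §5.2] for $\ell^+$, with auxiliary matrix $\mathbf C_t$.
3. Independently, run it for $\ell^-$, with auxiliary matrix $\mathbf C_{1/t}$.
4. Add the two fields.

All local matrices remain sparse, and the only global systems are the SPD projection problems. For a general source, passing from the norms of Proposition 4 to the usual norm $\|\cdot\|_{c_1}$ costs at most a factor $t$, hence $O(\log t)$ further steps. Proposition 5 shows that there is no such loss for plane waves in a cube.

The propagation is now done by the projection. For large $t$, it is close to a least squares problem for the equation $\operatorname{curl}v=\kappa\nu v$. From (8),
$$t^{-1}\mathbf T_1\le\mathbf T_{t^{\pm1}}\le t\,\mathbf T_1.$$
When preconditioned by the projection problem of [7], the new one thus has condition number at most $t^2$. Our results bound the number of outer iterations. We do not claim a reduction of the total work, and we report no numerical experiments.

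Two questions remain open. We have not estimated the remainder $\varepsilon_h$, so Proposition 3 is our only convergence bound with an explicit mesh condition. Also, the two helicities are coupled when $\epsilon_r/\mu_r$ varies, and Proposition 4 does not apply to such media.
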